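# Counting and Prescribing the Unstable Floquet Exponents of Fractional-Order Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-periodic system of $n$ first-order equations has exactly $n$ Floquet multipliers. We ask what remains of this count for Liouville–Weyl systems of order $\alpha\in(0,1)$ with smooth, real, periodic coefficients. A scalar equation has at most one multiplier on or outside the unit circle. In dimension two there is no bound. For every $\alpha\in(0,1)$, every finite, conjugation-invariant list of numbers outside the closed unit disc is the exact list of unstable multipliers of a planar system with trigonometric polynomial coefficients. For Mathieu-type systems, which are equivalent to $D^{2\alpha}y=a(t)y$, the transition occurs at $\alpha=1/2$: there is at most one unstable multiplier if $\alpha\le 1/2$, whereas every such list occurs if $1/2<\alpha<1$. Finally, the sum of the real parts of the unstable exponents obeys a sharp inequality that replaces Liouville's formula.

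**Keywords:** Liouville–Weyl derivative, time-periodic systems, Floquet multipliers, Hill problem, inverse spectral problem.

**Notation:**

- $T>0$ is the period and $\omega=2\pi/T$. Complex powers are principal values.
- $\|\cdot\|_\infty$ is the supremum norm, taken with the spectral norm for matrices.
- $H^r$ is the $L^2$-Sobolev space of order $r$, and $H^r_T$ is its $T$-periodic version.
- $\mathcal A$ is the space of functions continuous on $|z|\le1$ and holomorphic on $|z|<1$, with the supremum norm. $\mathcal A_{\mathbb R}$ consists of those with real Taylor coefficients.
- $\delta_s$ is the Dirac measure at $s$. The function $\eta_h\ge0$ is smooth, supported in $(-h,h)$, and has integral one.

## 1 Introduction

We study how many independent, exponentially growing Floquet solutions a linear time-periodic fractional-order differential equation (LTP-FODE) can have, and which multipliers can occur together. The dimension of the system bounds this number for scalar equations of order at most one. It gives no bound for planar systems, or for scalar equations of order strictly between one and two.

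Autonomous Caputo equations have no nonconstant periodic solutions [2]. Haacker, Leine, Chaudhary, Diethelm, Schmidt and Hashemishahraki [1] therefore work with the Liouville–Weyl derivative, whose memory extends to $-\infty$. They show that solutions $e^{\lambda t}p(t)$, with $p$ periodic and $\operatorname{Re}\lambda\ge0$, satisfy a nonlinear eigenvalue problem for a fractional Hill matrix. The exponents form groups $\lambda+i\omega\mathbb Z$, and those of the truncated matrix lie in Gershgorin discs. For constant coefficients, their analysis gives at most $n$ groups in the right half-plane. Their computations for a scalar equation and for a planar Mathieu-type system each show one such group. The number of groups in general is not discussed in [1]. Earlier approaches to fractional Floquet theory [3, 4] use Mittag-Leffler functions instead of exponentials.

The evidence from [1] suggests the bound $n$. On the other hand, an FODE has an infinite-dimensional state, and a scalar delay equation can have many unstable exponents even when its coefficients are constant [5]. To our knowledge, it has not been asked whether periodic modulation can turn the memory of a fractional derivative into additional unstable directions.

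The aim of this paper is to answer this question. For smooth real coefficients we prove the following.

1. A scalar equation of order at most one has at most one group with $\operatorname{Re}\lambda\ge0$, counted with multiplicity (Theorem 1).
2. The unstable multipliers of a planar system of order in $(0,1)$ can be any finite conjugation-invariant list outside the closed unit disc. The same holds for a scalar equation of order in $(1,2)$ (Theorem 2). This is the main result.
3. For order in $(0,1)$ and any dimension, the sum of the unstable growth rates satisfies a sharp trace inequality (Theorem 3).

Several ideas have precursors. The first result rests on a non-intersection property. For scalar Caputo equations such properties are due to Diethelm and Ford [6] and to Cong and Tuan [7]. In our setting there is no initial time and no first intersection, so a different argument is needed. The planar construction borrows the sample-and-hold idea of Kabamba [8] from finite-dimensional pole assignment; see also [9]. Here we must in addition control a transcendental characteristic function up to its branch point, in order to exclude unwanted multipliers. The third result combines the diffusive representation [10] with the volume method for Lyapunov exponents [11].

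Section 2 defines exponents and multiplicities. Sections 3, 4 and 5 prove the three theorems. Section 6 summarizes them and lists open questions.

## 2 Preliminaries

### 2.1 Fractional Calculus

For $\alpha\in(0,1)$, the Liouville–Weyl derivative is
$$D^\alpha y(t)=\frac1{\Gamma(1-\alpha)}\int_{-\infty}^t(t-s)^{-\alpha}y'(s)\,ds .$$
For $\gamma\in[1,2)$ we put $D^\gamma=D^{\gamma/2}D^{\gamma/2}$. The letter $\alpha$ denotes an order in $(0,1)$, and $\gamma$ an order in $(0,2)$.

For $\operatorname{Re}\lambda>0$, let $\mathcal P_\lambda$ be the space of finite sums $e^{\lambda t}\sum_{j\ge0}t^jp_j(t)$ with smooth $T$-periodic $p_j:\mathbb R\to\mathbb C^n$. For $\operatorname{Re}\lambda=0$ only the term $j=0$ is admitted. Let $(\lambda+\partial)^\gamma$ multiply the $k$-th Fourier coefficient of a periodic function by $(\lambda+ik\omega)^\gamma$. Then [1, 12]
$$D^\gamma\big(e^{\lambda t}p\big)=e^{\lambda t}(\lambda+\partial)^\gamma p ,$$
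and the terms with $j\ge1$ are obtained by differentiating in $\lambda$. Thus $D^\alpha D^\alpha=D^{2\alpha}$ and $D^1=d/dt$ on $\mathcal P_\lambda$. If $\operatorname{Re}\lambda>0$, the inverse of $D^\gamma$ on $\mathcal P_\lambda$ is
$$(g*f)(t)=\int_{-\infty}^tg(t-s)f(s)\,ds,\qquad g(s)=\frac{s^{\gamma-1}}{\Gamma(\gamma)} .$$

### 2.2 Floquet Exponents and Their Multiplicities

We consider
$$D^\gamma y(t)=J(t)y(t),\qquad t\in\mathbb R. \tag{1}$$
Throughout, a *coefficient* $J$ is a smooth $T$-periodic function $\mathbb R\to\mathbb R^{n\times n}$.

**Definition 1.** For $\operatorname{Re}\lambda\ge0$, let $E_\lambda$ be the space of solutions of (1) in $\mathcal P_\lambda$. If $E_\lambda\neq\{0\}$, then $\lambda$ is a *Floquet exponent*, $\rho=e^{\lambda T}$ is a *multiplier*, and $m(\lambda)=\dim E_\lambda$ is their *multiplicity*. They are *unstable* if $\operatorname{Re}\lambda>0$. The coefficient $J$ is *hyperbolic* if no exponent lies on the imaginary axis.

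The space $E_\lambda$ depends only on the group $\lambda+i\omega\mathbb Z$. The shift $y\mapsto y(\cdot+T)$ acts on it with the single eigenvalue $\rho$, so the spaces of different groups are linearly independent. Since $J$ is real, $E_{\bar\lambda}=\overline{E_\lambda}$.

We use the following results of Gohberg and Sigal [13]; see also [14, Ch. XI]. Let $A(\mu)$ be a holomorphic family of Fredholm operators on a connected open set, invertible at some point. The *multiplicity* of $A$ at $\mu_0$ is the dimension of the space of finite sums $v(\mu)=\sum_{j\ge1}(\mu-\mu_0)^{-j}v_j$, called principal parts, for which $A(\mu)v(\mu)$ is holomorphic at $\mu_0$.

- **(F1)** The points where $A$ is not invertible are isolated and have finite multiplicity. If $A$ is invertible on the boundary of a closed disc in its domain, then the total multiplicity in the disc is unchanged by holomorphic perturbations that are uniformly small on the disc.
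- **(F2)** If $A-\mathrm{Id}$ is holomorphic with values in the trace class, then the multiplicity at $\mu_0$ is the order of the zero of $\det A$ at $\mu_0$.

The fractional Hill matrix of [1] represents the operator
$$\mathbf H(\lambda)=J-(\lambda+\partial)^\gamma:\ H^\gamma_T\to H^0_T .$$
It is a compact perturbation of an invertible diagonal operator, hence Fredholm of index zero. It is norm-continuous for $\operatorname{Re}\lambda\ge0$, holomorphic for $\operatorname{Re}\lambda>0$, and invertible when $(\operatorname{Re}\lambda)^\gamma>\|J\|_\infty$. If $\mathbf H(\lambda)p$ is smooth, then so is $p$, because the equation gains $\gamma$ derivatives at each step. So the exponents are exactly the points where $\mathbf H$ is not invertible.

For $\operatorname{Re}\lambda>0$, the function $\operatorname{Res}_{\mu=\lambda}e^{\mu t}v(\mu)$ solves (1) if and only if $\mathbf Hv$ is holomorphic at $\lambda$. Hence $m(\lambda)$ is the multiplicity of $\mathbf H$ at $\lambda$.

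**Lemma 1.** *The hyperbolic coefficients form an open set with respect to $\|\cdot\|_\infty$. Each has finitely many unstable multipliers $\rho_1,\dots,\rho_N$, repeated according to multiplicity. The real polynomial*
$$\chi_J(z)=\prod_{j=1}^N(1-\rho_jz)$$
*has locally constant degree and depends continuously on $J$.*

**Proof.** It suffices to consider one horizontal strip of height $\omega$. Let $J$ be hyperbolic. By continuity and compactness there are $0<c<C$ such that $\mathbf H(\lambda)$ is invertible for $0\le\operatorname{Re}\lambda\le c$ and for $\operatorname{Re}\lambda\ge C$, both for $J$ and for all nearby coefficients. The remaining rectangle contains finitely many exponents of $J$. Apply (F1) to small discs around them. On the rest of the rectangle, invertibility persists by compactness. $\square$

## 3 Scalar Equations: At Most One Floquet Exponent

A solution of a scalar linear equation satisfies $D^\alpha y=0$ wherever $y=0$. This property alone is very restrictive.

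**Lemma 2.** *Let $\alpha\in(0,1)$ and let $y\in C^1(-\infty,t_0]$ be real, with $y$ and $y'$ bounded. Suppose that $D^\alpha y$ vanishes at every zero of $y$. If $y(t_0)=0$, then $y\equiv0$ on $(-\infty,t_0]$.*

**Proof.** Let $Z$ be the zero set of $y$. For $t\in Z$ and $r\le t$ put
$$W(t,r)=\int_{-\infty}^r(t-s)^{-1-\alpha}y(s)\,ds .$$
The integral converges because $|y(s)|\le C\min\{1,t-s\}$. Integration by parts gives $\alpha W(t,t)=-\Gamma(1-\alpha)D^\alpha y(t)=0$. Estimating the integral over $(r,t)$ or over $(-\infty,r)$, we obtain
$$|W(t,r)|\le C\min\{(t-r)^{1-\alpha},(t-r)^{-\alpha}\}.$$
Thus $W_*=\sup|W|$ is finite. Suppose that $W_*>0$. Choose $0<d<L$ such that $|W(t,r)|\le W_*/2$ whenever $t-r\le d$ or $t-r\ge L$.

Take any $t\in Z$ with $\max_r|W(t,r)|>W_*/2$, and let $r$ be a maximizer. Then $t-r>d$ and $\partial_rW(t,r)=0$. Hence $y(r)=0$, so $W(r,\cdot)$ is defined. The function
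$$\varphi(s)=\Big(\frac{r-s}{t-s}\Big)^{1+\alpha}$$
decreases from $1$ to $0$ on $(-\infty,r]$, and
$$W(t,r)=\int_{-\infty}^r\varphi(s)\,\partial_sW(r,s)\,ds=\int_{-\infty}^rW(r,s)\,\big(-\varphi'(s)\big)\,ds .$$
The probability density $-\varphi'$ gives the set $(-\infty,r-L]$ mass at least
$$\kappa=1-\Big(\frac{L}{L+d}\Big)^{1+\alpha}>0 .$$
On this set $|W(r,s)|\le W_*/2$. Therefore $|W(t,r)|\le(1-\kappa/2)W_*$. Since $\kappa$ does not depend on $t$, this contradicts the definition of $W_*$.

So $W\equiv0$, and differentiating $W(t_0,\cdot)$ gives $y\equiv0$. $\square$

**Theorem 1.** *Let $n=1$ and $0<\gamma\le1$. Then (1) has at most one multiplier with $|\rho|\ge1$, counted with multiplicity. If it exists, it is real and positive, and it belongs to a strictly positive solution.*

**Proof.** The case $\gamma=1$ is classical. Let $\gamma<1$, and let $E$ be the sum of all spaces $E_\lambda$. It is invariant under conjugation, so it is spanned by its real elements.

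A real $y\in E$ satisfies the boundedness assumptions of Lemma 2 on every left half-line. If it has a zero, it therefore vanishes on a left half-line. Since $y$ is annihilated by a monic polynomial in the shift by $T$, it then vanishes everywhere.

Thus $y\mapsto y(0)$ is injective on the real elements, and $\dim E\le1$. A nonzero real element has no zeros, so the shift multiplies it by a positive number. $\square$

In particular, the scalar equation examined numerically in [1] has no second unstable group for any values of its parameters. Lemma 2 also excludes subharmonic solutions of nonlinear scalar equations.

**Corollary 1.** *Let $\alpha\in(0,1)$ and let $f:\mathbb R^2\to\mathbb R$ be $T$-periodic in its first argument. If a $C^1$ solution of $D^\alpha x=f(t,x)$ on $\mathbb R$ has period $kT$ for some $k\in\mathbb N$, then it has period $T$.*

**Proof.** The periodic function $y=x(\cdot+T)-x$ has mean zero, so it has a zero. At each of its zeros, $D^\alpha y(t)=f(t,x(t+T))-f(t,x(t))=0$. Lemma 2 and periodicity give $y\equiv0$. $\square$

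## 4 Planar Systems: Prescribed Floquet Exponents

The analogue of Theorem 1 in dimension two fails already with a single harmonic.

**Example 1 (Three multipliers in the plane).** Write $\zeta=y_1+iy_2$ and consider the real planar system
$$D^{1/2}\zeta=a\zeta+b\,e^{48it}\,\bar\zeta,\qquad a=\tfrac{45}4+15i,\quad b=\tfrac14\sqrt{3145},$$
of period $T=\pi/24$. The numbers $v=4+3i,\ 6+2i,\ 12+i$ all satisfy $|v-a|=b$. Their squares are $7+24i$, $32+24i$ and $143+24i$. For each $v$ choose $c\ne0$ with $(v-a)c=b\bar c$. Then $\zeta=ce^{v^2t}$ is a solution. So $-e^{7T}$, $-e^{32T}$ and $-e^{143T}$ are all multipliers.

In fact, symmetry under conjugation is the only restriction on a finite list of unstable multipliers.

**Theorem 2.** *Let $T>0$ and $N\ge0$. Let $\rho_1,\dots,\rho_N$ be a list of complex numbers with $|\rho_j|>1$, repetitions allowed, which is invariant under conjugation. Consider either of the following classes:*

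*(a) $n=2$, a given order $\gamma\in(0,1)$, and $J(t)=\begin{pmatrix}0&b(t)\\c(t)&0\end{pmatrix}$;*

*(b) $n=1$, a given order $\gamma\in(1,2)$, and $J(t)=a(t)$.*

*In each class there is a hyperbolic coefficient $J$, whose entries are real trigonometric polynomials of period $T$, such that the unstable multipliers of (1), counted with multiplicity, are exactly $\rho_1,\dots,\rho_N$.*

Part (a) extends to every dimension $n>2$ by adjoining equations $D^\gamma y_k=-y_k$, which have no exponents. Part (b) applies to the Mathieu-type system of [1] with a general periodic entry.

**Corollary 2.** *Consider*
$$D^\alpha y=\begin{pmatrix}0&1\\a(t)&0\end{pmatrix}y \tag{2}$$
*with smooth, real, $T$-periodic $a$. If $0<\alpha\le1/2$, there is at most one multiplier with $|\rho|\ge1$, and it is simple and positive. If $1/2<\alpha<1$, every list as in Theorem 2 is the exact list of unstable multipliers for some trigonometric polynomial $a$.*

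**Proof.** The map $y\mapsto y_1$ identifies the spaces $E_\lambda$ of (2) with those of $D^{2\alpha}y_1=ay_1$. Apply Theorem 1 and Theorem 2(b). $\square$

At order one, (2) is Hill's equation. Its two multipliers have product one, so at most one is unstable.

The rest of this section proves Theorem 2. Rescaling time multiplies $J$ by a constant and preserves both classes. We may therefore assume $T=1$. Throughout, $\gamma\in(0,2)\setminus\{1\}$.

### 4.1 A Characteristic Function for Pulsed Coefficients

The influence of all earlier periods is described by the Lerch-type series
$$\Phi(z,s)=\sum_{k\ge0}g(s+k)z^k,\qquad \Psi(z,s)=(1-z)^\gamma\Phi(z,s),$$
where $|z|<1$ and $\operatorname{Re}s>0$.

**Lemma 3.** *The function $\Phi$ extends holomorphically to $z\in\mathbb C\setminus[1,\infty)$, $\operatorname{Re}s>0$. For $0<|\lambda|<1$ with $\operatorname{Re}\lambda\ge0$,*
$$\Phi(e^{-\lambda},s)=\lambda^{-\gamma}e^{\lambda s}+\Phi_{\rm reg}(\lambda,s),$$
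*where $\Phi_{\rm reg}$ is holomorphic for $|\lambda|<1$, $\operatorname{Re}s>0$.*

This is classical [15, §1.11], and a short proof is given in Appendix A. It follows that $s\mapsto\Psi(\cdot,s)$ is holomorphic from $\operatorname{Re}s>0$ into $\mathcal A$, and that
$$\Psi(1,s)=1,\qquad\Psi(z,s)=(1-z)^\gamma g(s)+z\Psi(z,s+1). \tag{3}$$

Let $I=[0,1/2]$ and $X=H^r(I;\mathbb C^n)$, where the integer $r\ge1$ will be chosen later. The dual $X'$, taken with the bilinear pairing $\langle\cdot,\cdot\rangle$, contains all finite measures. For $f\in X'$ and $t\in I$ define, componentwise,
$$K_kf(t)=\langle f,g(k+t-\cdot)\rangle\quad(k\ge1),\qquad K(z)f(t)=\langle f,z\Phi(z,1+t-\cdot)\rangle .$$
Then $K(z)=\sum_{k\ge1}z^kK_k$ for $|z|<1$. The kernels are smooth, so these operators map $X'$ boundedly into $H^{r+2}$. The embedding of $H^{r+2}$ into $X$ is of trace class. For a bounded operator $S:X\to X'$ we may therefore put
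$$\Delta_S(z)=(1-z)^{n\gamma}\det\big(\mathrm{Id}-K(z)S\big).$$

To examine the point $z=1$, use Lemma 3 to write
$$K(e^{-\lambda})=\lambda^{-\gamma}U(\lambda)V(\lambda)+R(\lambda).$$
Here $V(\lambda)f=\langle f,e^{-\lambda\,\cdot}\rangle\in\mathbb C^n$ and $U(\lambda)\xi=e^{\lambda t}\xi$. The operator $R(\lambda)$ has a smooth kernel and is holomorphic for $|\lambda|<1$. Taking a Schur complement gives
$$\Delta_S(e^{-\lambda})=\Big(\frac{1-e^{-\lambda}}\lambda\Big)^{n\gamma}\det\begin{pmatrix}\mathrm{Id}-R(\lambda)S&-U(\lambda)\\-V(\lambda)S&\lambda^\gamma\,\mathrm{Id}\end{pmatrix}, \tag{4}$$
with the determinant taken on $X\oplus\mathbb C^n$. The right-hand side is continuous at $\lambda=0$, so $\Delta_S\in\mathcal A$. The determinant is Lipschitz on bounded subsets of the trace class. Hence the map $S\mapsto\Delta_S\in\mathcal A$ is Lipschitz on bounded sets.

Call a coefficient $J$ *pulsed* if its support lies in $(0,1/2)+\mathbb Z$. Let $Gf(t)=\int_0^tg(t-s)f(s)\,ds$. The Volterra operator $\mathrm{Id}-GJ$ is invertible on $C(I;\mathbb C^n)$. We set
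$$S_J=J(\mathrm{Id}-GJ)^{-1}:X\to X',\qquad\Delta_J=\Delta_{S_J}.$$

**Proposition 1.** *Let $J$ be pulsed. For $\operatorname{Re}\lambda>0$, the multiplicity $m(\lambda)$ equals the order of vanishing of $\Delta_J$ at $e^{-\lambda}$. If $\Delta_J$ has no zeros on $|z|=1$, then $J$ is hyperbolic.*

**Proof.** Write $S=S_J$. For a function $f$ supported in $I+\mathbb Z$, put $f_l=f(l+\cdot)|_I$. If $f$ decays exponentially at $-\infty$, then
$$(g*f)(l+\cdot)=Gf_l+\sum_{k\ge1}K_kf_{l-k}\quad\text{on }I. \tag{5}$$

*Unstable exponents.* Let $z_0=e^{-\lambda}$ and $y\in E_\lambda$. Put $f=Jy$ and $w_l=\sum_{k\ge1}K_kf_{l-k}$. Since $y=g*f$, equation (5) gives $f_l=Sw_l$. Thus
$$w_l=\sum_{k\ge1}K_kSw_{l-k}\quad(l\in\mathbb Z),\qquad w_l=z_0^{-l}P(l), \tag{6}$$
where $P$ is a polynomial with coefficients in $X$. The sequence $(w_l)$ determines $f$ and hence $y$.

Conversely, given a solution of (6), define $f$ by $f_l=Sw_l$ and put $y=g*f$. By (5), $y(l+\cdot)=(\mathrm{Id}-GJ)^{-1}w_l$ on $I$, so $Jy=f$. The function $y$ has the form $e^{\lambda t}\sum_jt^jp_j(t)$ with continuous periodic $p_j$. Iterating $y=g*(Jy)$ shows that the $p_j$ are smooth. Hence $E_\lambda$ is isomorphic to the solution space of (6).

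Sequences $z_0^{-l}P(l)$ correspond bijectively to principal parts $v$ at $z_0$ through $w_l=\operatorname{Res}_{z_0}z^{-l-1}v(z)$. The recursion in (6) becomes
$$\operatorname{Res}_{z_0}z^{-l-1}\big(\mathrm{Id}-K(z)S\big)v(z)=0\quad\text{for all }l.$$
This says that $(\mathrm{Id}-KS)v$ is holomorphic at $z_0$. Since $K(0)=0$, (F2) applies and proves the first assertion.

*Exponents on the imaginary axis.* Let $y=e^{\lambda t}p\ne0$ solve (1) with $\operatorname{Re}\lambda=0$. Put $u=Jp=(\lambda+\partial)^\gamma p$ and $f=Jy|_I$. For $\mu=\lambda+\varepsilon$ with $\varepsilon>0$, equation (5) gives
$$e^{\mu t}(\mu+\partial)^{-\gamma}u=\big(G+K(e^{-\mu})\big)(e^{\mu\,\cdot}u)\quad\text{on }I. \tag{7}$$
If $e^{-\lambda}\neq1$, letting $\varepsilon\to0$ yields $y=Gf+w$ with $w=K(e^{-\lambda})f$. Hence $f=Sw$ and $w=K(e^{-\lambda})Sw$. Moreover $w\ne0$, since otherwise $u=0$ and so $p=0$. Thus $\Delta_J(e^{-\lambda})=0$.

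If $e^{-\lambda}=1$, we may take $\lambda=0$. Then $u$ has mean zero, so $V(\mu)(e^{\mu\,\cdot}u)=0$. The left side of (7) tends to $p-p_0$, where $p_0$ is the mean of $p$. Hence $y=Gf+w$ with $w=p_0+R(0)f$. It follows that $f=Sw$ and $V(0)Sw=0$. So $(w,p_0)$ lies in the kernel of the block operator in (4) at $\lambda=0$. This vector is nonzero, because $w=0$ implies $u=0$ and $p=p_0$. Thus $\Delta_J(1)=0$. $\square$

### 4.2 Two Families of Pulses

Fix $s_0=1/8$. Coefficients given on $[0,1]$ are extended periodically. In the planar construction, a short pulse copies $y_1(s_0)$ into the memory of $y_2$. The stored value is later fed back with an arbitrary profile.

**Lemma 4.** *Let $n=2$, $\gamma\in(0,1)$ and $r=1$. For real $b\in C_c^\infty(1/4,1/2)$ and $0<h<1/16$, let $J_h$ be the coefficient of class (a) with entries $b$ and $c=\eta_h(\cdot-s_0)$. As $h\to0$,*
$$\Delta_{J_h}\to(1-z)^{2\gamma}-z\int b(s)\,\Psi(z,s-s_0)\,\Psi(z,1+s_0-s)\,ds\quad\text{in }\mathcal A, \tag{8}$$
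*uniformly for bounded $\|b\|_\infty$.*

**Proof.** The support of $c$ precedes that of $b$, so the Volterra equation can be solved explicitly:
$$S_{J_h}(w_1,w_2)=\big(b\,(w_2+G(cw_1)),\ cw_1\big).$$
Let $B$ be multiplication by $b$, let $Cw=w(s_0)\delta_{s_0}$, and put $G\delta_{s_0}=g(\cdot-s_0)$ on $[1/4,1/2]$. The unit ball of $H^1(I)$ is bounded and equicontinuous. Hence $S_{J_h}$ converges in operator norm, uniformly for bounded $\|b\|_\infty$, to
$$S_0=\begin{pmatrix}BGC&B\\C&0\end{pmatrix}.$$
Write $K$ for the scalar version of $K(z)$. A Schur complement, and the fact that $C$ has rank one, give
$$\det\big(\mathrm{Id}-K(z)S_0\big)=\det\big(\mathrm{Id}-KB(G+K)C\big)=1-\big(KB(G+K)\delta_{s_0}\big)(s_0).$$
On the support of $b$ we have $(G+K)\delta_{s_0}=\Phi(z,\cdot-s_0)$. So $\Delta_{S_0}$ is the limit in (8). $\square$

A scalar equation has no second component in which to store a value. Instead we use a cluster of pulses that reads $y(s_0)$ and emits a prescribed combination of derivatives of $\delta_{s_0}$.

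**Lemma 5.** *Let $n=1$, $\gamma\in(1,2)$, $M\ge1$ and $r=M+2$. Let $\Theta$ be a compact set of vectors $\theta=(\theta_0,\dots,\theta_M)\in\mathbb R^{M+1}$ with $\theta_M\ne0$. Then the functions*
$$(1-z)^\gamma-z\sum_{j=0}^M\theta_j\,\partial_s^j\Psi(z,1) \tag{9}$$
*can be approximated arbitrarily well in $\mathcal A$, uniformly on $\Theta$, by functions $\Delta_{a_\theta}$, where the coefficients $a_\theta$ are pulsed and depend continuously on $\theta$ in $\|\cdot\|_\infty$.*

**Proof.** Put $F=\sum_j\theta_j\delta_{s_0}^{(j)}$ and $S_0w=w(s_0)F$. Then $\det(\mathrm{Id}-K(z)S_0)=1-(K(z)F)(s_0)$, so (9) equals $\Delta_{S_0}$. It suffices to approximate $S_0$ in operator norm. All estimates below are uniform on $\Theta$.

*Step 1: nodes.* For $0=\tau_0<\tau_1<\dots<\tau_M$ put
$$d_i=\prod_{j\ne i}(\tau_i-\tau_j)^{-1},\qquad\beta_i=\sum_{j<i}g(\tau_i-\tau_j)\,d_j .$$
Each $\beta_i$ with $i\ge1$ is real-analytic on the connected set of admissible nodes. It is not identically zero. Indeed, as $\tau_i\downarrow\tau_{i-1}$, the term $j=i-1$ blows up like $(\tau_i-\tau_{i-1})^{\gamma-2}$, while the other terms stay bounded. We can thus fix nodes with $\beta_1\cdots\beta_M\neq0$. For small $\varepsilon>0$ let $t_i=s_0+\varepsilon\tau_i$.

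*Step 2: point masses.* Let $L_\varepsilon\varphi$ be the polynomial of degree at most $M$ that interpolates $\varphi$ at $t_0,\dots,t_M$. Define $F_\varepsilon=\sum_if_i\delta_{t_i}$ by $\langle F_\varepsilon,\varphi\rangle=\langle F,L_\varepsilon\varphi\rangle$. Since $X\subset C^{M+1}(I)$, we have $\|F_\varepsilon-F\|_{X'}=O(\varepsilon)$. Lagrange's formula gives
$$f_i=\varepsilon^{-M}\big(\kappa d_i+O(\varepsilon)\big),\qquad\kappa=(-1)^MM!\,\theta_M .$$
Put $Y_i=1+\sum_{j<i}g(t_i-t_j)f_j$. Then $Y_0=1$. Because $\gamma-1-M<0$,
$$Y_i=\varepsilon^{\gamma-1-M}\big(\kappa\beta_i+o(1)\big)\neq0\qquad(i\ge1).$$
Define $a_i=f_i/Y_i$. These numbers depend continuously on $\theta$, and $a_i=O(\varepsilon^{1-\gamma})$ for $i\ge1$.

Let $S_\varepsilon w=\sum_iu_i\delta_{t_i}$, where the $u_i$ are determined recursively by
$$u_i=a_i\Big(w(t_i)+\sum_{j<i}g(t_i-t_j)u_j\Big). \tag{10}$$
By construction $S_\varepsilon1=F_\varepsilon$. If $w(s_0)=0$, then $u_0=0$ and $|w(t_i)|\le C\varepsilon\|w\|_X$. Induction in (10) then gives $|u_i|\le C\varepsilon^{2-\gamma}\|w\|_X$. Splitting a general $w$ into $w(s_0)$ and $w-w(s_0)$, we obtain
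$$\|S_\varepsilon-S_0\|=O(\varepsilon^{2-\gamma}).$$
This tends to zero because $\gamma<2$.

*Step 3: smoothing.* Fix $\varepsilon$ and put $a^h=\sum_ia_i\eta_h(\cdot-t_i)$. For small $h$ this coefficient is pulsed, and its $L^1$ norm is bounded independently of $h$. Since $\gamma>1$, the kernel $g$, extended by zero to negative arguments, is Hölder continuous on bounded sets.

For $\|w\|_X\le1$ let $y^h=(\mathrm{Id}-Ga^h)^{-1}w$. These functions are uniformly bounded by Gronwall's inequality. The equation $y^h=w+G(a^hy^h)$ then shows that they are uniformly Hölder continuous. Consequently $u_i^h=a_iy^h(t_i)$ satisfies (10) up to an error that tends to zero with $h$, uniformly in $w$. Here the contribution of the $i$-th pulse to $y^h(t_i)$ is $O(h^{\gamma-1})$.

Since (10) is triangular, $u_i^h\to u_i$. Hence $S_{a^h}w=a^hy^h$ converges to $S_\varepsilon w$ in $X'$, uniformly in $w$. Take $a_\theta=a^h$, choosing first $\varepsilon$ and then $h$ small. $\square$

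The next lemma shows that both families are large enough. It relies on the branch point of $g$ at zero.

**Lemma 6.** *Let $\gamma\in(0,2)\setminus\{1\}$. Each of the following real vector spaces is dense in $\mathcal A_{\mathbb R}$:*

*(i) the span of the functions $\partial_s^j\Psi(\cdot,1)$, $j\ge0$;*

*(ii) the space of integrals in (8), where $b\in C_c^\infty(1/4,1/2)$ is real.*

**Proof.** Both spaces lie in $\mathcal A_{\mathbb R}$, so it suffices to prove that their complex spans are dense in $\mathcal A$. By the Hahn–Banach theorem, we must show that a continuous functional $\ell$ annihilating one of them is zero.

We first make an observation. The ideal $(1-z)^\gamma\mathcal A$ contains $(1-z)^2\mathcal A$. It is therefore dense in $\{F\in\mathcal A:F(1)=0\}$, since such an $F$ is the uniform limit of $F\cdot(1-z)^2/(1+\varepsilon-z)^2$ as $\varepsilon\downarrow0$. So a functional that vanishes on this ideal is a multiple of evaluation at $z=1$.

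(i) By the identity theorem, $\ell(\Psi(\cdot,s))=0$ whenever $\operatorname{Re}s>0$. Then (3) gives
$$g(s)\,\ell\big((1-z)^\gamma\big)=-\ell\big(z\Psi(\cdot,s+1)\big).$$
The right side is holomorphic at $s=0$, and $g$ is not. Hence $\ell((1-z)^\gamma)=0$. The functional $F\mapsto\ell(zF)$ now annihilates $\Psi(\cdot,s)$ for $\operatorname{Re}s>1$, and therefore for $\operatorname{Re}s>0$. By induction, $\ell(z^k(1-z)^\gamma)=0$ for all $k\ge0$. Polynomials are dense in $\mathcal A$, so $\ell$ is a multiple of evaluation at $1$. As $\Psi(1,s)=1$, we get $\ell=0$.

(ii) Here $\ell(\Psi(\cdot,s)\Psi(\cdot,1-s))$ vanishes for $1/8<s<3/8$. By analyticity it vanishes for $0<s<1$. By (3),
$$g(s)\,\ell\big((1-z)^\gamma\Psi(\cdot,1-s)\big)=-\ell\big(z\Psi(\cdot,1+s)\Psi(\cdot,1-s)\big).$$
Both expressions involving $\ell$ are holomorphic near $s=0$, whereas $g$ is not meromorphic there. So the one on the left vanishes identically. Part (i), applied to $F\mapsto\ell((1-z)^\gamma F)$, shows that $\ell$ vanishes on $(1-z)^\gamma\mathcal A$. Thus $\ell$ is a multiple of evaluation at $1$, and $\Psi(1,s)\Psi(1,1-s)=1$ gives $\ell=0$. $\square$

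### 4.3 Proof of Theorem 2

Let $q_*(z)=\prod_j(1-\rho_jz)$. Consider the $N$-dimensional affine space of real polynomials $q$ of degree at most $N$ with $q(0)=1$. In it, let $\mathcal B$ be a closed ball around $q_*$. Choose its radius $d>0$ so small that every $q\in\mathcal B$ has $N$ zeros in $|z|<1$.

*Step 1: approximate realization.* We claim that for each $\varepsilon>0$ there are pulsed coefficients $J_q$ of the required class, continuous in $q\in\mathcal B$, such that
$$\|\Delta_{J_q}-q\|_\infty<\varepsilon\qquad(q\in\mathcal B). \tag{11}$$
The function $F_q=((1-z)^{n\gamma}-q)/z$ belongs to $\mathcal A_{\mathbb R}$ and is affine in $q$. Apply Lemma 6 at the vertices of a simplex containing $\mathcal B$, and interpolate affinely. This approximates $F_q$, uniformly on $\mathcal B$, by the integral in (8) in case (a), or by the sum in (9) in case (b). The data $b$ or $\theta$ depend affinely on $q$. In case (b), append one higher derivative with a sufficiently small constant coefficient $\theta_M\ne0$. Lemma 4 or Lemma 5 now gives (11).

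Let $\varepsilon$ be small. By Rouché's theorem and the compactness of $\mathcal B$, each $\Delta_{J_q}$ has no zeros on $|z|=1$ and exactly $N$ zeros inside. These zeros are uniformly close to those of $q$. By Proposition 1, $J_q$ is hyperbolic, $\chi_{J_q}$ has degree $N$, and $\|\chi_{J_q}-q\|_\infty<d/2$.

*Step 2: finitely many harmonics.* The family $\{J_q\}$ is compact in the supremum norm, so its Fejér means converge uniformly in $q$. Let $\tilde J_q$ be the Fejér mean of a fixed large order. It is a real trigonometric polynomial of the same class, and it is continuous in $q$. By Lemma 1, $\tilde J_q$ is hyperbolic, $\chi_{\tilde J_q}$ has degree $N$ and is continuous in $q$, and $\|\chi_{\tilde J_q}-q\|_\infty<d$.

*Step 3: exact realization.* The continuous map $q\mapsto q_*+q-\chi_{\tilde J_q}$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $q$. At that point $\chi_{\tilde J_q}=q_*$, which is the assertion. $\square$

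## 5 A Liouville-Type Inequality

For first-order systems, Liouville's formula equates the sum of the real parts of the exponents with the mean of $\operatorname{tr}J$. In the fractional case the number of unstable exponents is not controlled by $n$, but their total growth rate is still bounded by a trace.

**Theorem 3.** *Consider (1) with order $\gamma=\alpha\in(0,1)$ and any $n\ge1$. Let $\sigma_1(t),\dots,\sigma_n(t)$ be the eigenvalues of $J_{\rm s}(t)=\frac12(J(t)+J(t)^\top)$. Then, summing over the unstable groups,*
$$\sum_\lambda m(\lambda)\operatorname{Re}\lambda\ \le\ \frac1T\int_0^T\sum_{i=1}^n\max\{\sigma_i(t),0\}^{1/\alpha}\,dt. \tag{12}$$
*Equality holds for every constant symmetric $J$.*

**Proof.** *Step 1: an energy identity.* Let $d\nu=\pi^{-1}\sin(\pi\alpha)\,\xi^{\alpha-2}d\xi$ on $(0,\infty)$, and let $\mathcal H=L^2(\nu;\mathbb C^n)$. Let $E$ be a sum of finitely many spaces $E_\lambda$ with $\operatorname{Re}\lambda>0$. For $y\in E$ put
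$$\phi_y(t,\xi)=\xi\int_0^\infty e^{-\xi s}y(t-s)\,ds .$$
Then $\partial_t\phi_y=\xi(y-\phi_y)=\phi_{y'}$. Locally uniformly in $t$, the function $\phi_y$ and each of its time derivatives are $O(\min\{1,\xi\})$. This majorant lies in $L^1(\nu)\cap L^2(\nu)$. So $t\mapsto\phi_y(t)$ is $C^1$ into $\mathcal H$, and Fubini's theorem gives $\int\phi_{y'}\,d\nu=D^\alpha y=Jy$. Hence
$$\frac12\frac d{dt}\|\phi_y\|^2=y^*J_{\rm s}y-\int\xi\,|y-\phi_y|^2\,d\nu. \tag{13}$$

*Step 2: a rank-one bound.* For $\sigma\in\mathbb R$ consider the Hermitian form
$$Q(u,\phi)=\sigma|u|^2-\int\xi\,|u-\phi|^2\,d\nu$$
on the pairs $(u,\phi)\in\mathbb C\times L^2(\nu)$ for which the integral is finite. It is nonpositive if $\sigma\le0$.

Let $\sigma>0$, $\mu=\sigma^{1/\alpha}$ and $\psi=\xi/(\xi+\mu)$. We have $\xi(1-\psi)=\mu\psi$ and $\int\mu\psi\,d\nu=\mu^\alpha=\sigma$. So the $Q$-product of $(u,\phi)$ with $(1,\psi)$ equals $\mu\int\phi\psi\,d\nu$. In particular, $Q(1,\psi)=\mu\|\psi\|^2>0$.

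Since $Q\le0$ on the hyperplane $u=0$, it is not positive definite on any two-dimensional subspace. Thus $Q\le0$ on the $Q$-orthogonal complement of $(1,\psi)$. Decomposing $(u,\phi)$ accordingly gives
$$Q(u,\phi)\le\sigma^{1/\alpha}\,\|\psi\|^{-2}\Big|\int\phi\psi\,d\nu\Big|^2 .$$
Apply this to (13), componentwise in an orthonormal eigenbasis of $J_{\rm s}(t)$. We obtain unit vectors $e_i(t)\in\mathcal H$, independent of $y$, such that
$$\frac12\frac d{dt}\|\phi_y\|^2\le\sum_{\sigma_i(t)>0}\sigma_i(t)^{1/\alpha}\,\big|(\phi_y(t),e_i(t))_{\mathcal H}\big|^2. \tag{14}$$

*Step 3: volumes.* If $\phi_y(t)=0$, uniqueness of the Laplace transform gives $y=0$ on $(-\infty,t]$. Then $y\equiv0$, as in the proof of Theorem 1. So for a basis $(y_k)$ of $E$, the Gram matrix $\mathcal G(t)$ of the vectors $\phi_{y_k}(t)$ is positive definite.

The derivative of $\log\det\mathcal G$ does not depend on the basis. At a given time, choose the basis so that these vectors are orthonormal. Then (14) and Bessel's inequality yield
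$$\frac12\frac d{dt}\log\det\mathcal G(t)=\sum_k\frac12\frac d{dt}\|\phi_{y_k}\|^2\le\sum_i\max\{\sigma_i(t),0\}^{1/\alpha}.$$
The shift by $T$ acts on $E$ with eigenvalues $e^{\lambda T}$. Therefore
$$\frac12\log\frac{\det\mathcal G(T)}{\det\mathcal G(0)}=T\sum m(\lambda)\operatorname{Re}\lambda,$$
where the sum runs over the groups contained in $E$. Integrating over $[0,T]$ and taking the supremum over $E$ proves (12).

For constant symmetric $J$, each eigenvector $v_i$ with $\sigma_i>0$ gives the solution $\exp(\sigma_i^{1/\alpha}t)v_i$. These solutions already attain the bound. $\square$

In particular, at most $n\|J\|_\infty^{1/\alpha}/c$ groups, counted with multiplicity, satisfy $\operatorname{Re}\lambda\ge c>0$.

## 6 Conclusion and Open Questions

Table 1 collects the counts. Theorem 2 shows that no monodromy matrix whose size depends only on $n$ and $\alpha$ can carry all unstable multipliers when $n\ge2$. This remains true when the Hill matrix is banded. A numerical root search for a scalar equation of order at most one may stop at the first unstable group. For a system, finding $n$ groups does not show that the search is complete.

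**Table 1.** Unstable multipliers for smooth real coefficients, counted with multiplicity. "Arbitrary" means that every finite conjugation-invariant list in $|\rho|>1$ occurs. The first row and the last column were known.

| System | $0<\alpha\le\frac12$ | $\frac12<\alpha<1$ | first order |
|---|---|---|---|
| time-invariant, dimension $n$ | at most $n$ | at most $n$ | at most $n$ |
| periodic, scalar | at most 1 | at most 1 | at most 1 |
| periodic, Mathieu type (2) | at most 1 | arbitrary | at most 1 |
| periodic, dimension $n\ge2$ | arbitrary | arbitrary | at most $n$ |

The construction gives no estimate of the amplitude or the degree of the coefficients. This leaves the following questions.

1. How fast can the number of unstable multipliers of a planar system grow with the dimensionless quantity $T\|J\|_\infty^{1/\alpha}$?
2. Is this number bounded in terms of $n$, $\alpha$ and the degree of a trigonometric polynomial $J$? By Example 1, such a bound must be at least three for $n=2$, $\alpha=1/2$ and degree one.

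## A Proof of Lemma 3

Let $\mathcal C_d$ be the positively oriented boundary of the $d$-neighbourhood of $(-\infty,0]$. Hankel's formula gives
$$g(s)=\frac1{2\pi i}\int_{\mathcal C_d}e^{\mu s}\mu^{-\gamma}\,d\mu,\qquad\operatorname{Re}s>0 .$$
For $|z|<e^{-d}$ we may sum the geometric series under the integral:
$$\Phi(z,s)=\frac1{2\pi i}\int_{\mathcal C_d}\frac{e^{\mu s}\mu^{-\gamma}}{1-ze^\mu}\,d\mu .$$
If $z$ ranges over a compact subset of $\mathbb C\setminus[1,\infty)$, the zeros of the denominator stay at a positive distance from $(-\infty,0]$. Taking $d$ below this distance gives the holomorphic extension.

Now let $z=e^{-\lambda}$ with $0<|\lambda|<1$ and $\operatorname{Re}\lambda\ge0$, and enlarge $d$ to $2$. The only pole crossed is $\mu=\lambda$, with residue $-\lambda^{-\gamma}e^{\lambda s}$. Hence
$$\Phi(e^{-\lambda},s)=\lambda^{-\gamma}e^{\lambda s}+\frac1{2\pi i}\int_{\mathcal C_2}\frac{e^{\mu s}\mu^{-\gamma}}{1-e^{\mu-\lambda}}\,d\mu .$$
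The last integral is holomorphic for $|\lambda|<1$ and $\operatorname{Re}s>0$. $\square$
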